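# A short proof of the proportionality theorem for quadratic programs with polyhedral constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a quadratic program with linear equality constraints and bounds, whose Hessian is positive definite on the null space of the equalities and has condition number $\kappa$ there. Let $\varphi(x)$ and $\beta(x)$ be the free and the chopped gradient at a feasible point $x$. Di Serafino, Hager, Toraldo and Viola proved that if $\|\beta(x)\|_\infty>\sqrt\kappa\,\|\varphi(x)\|$, then minimizing over the affine hull of the face of $x$ does not solve the program. We give a short, self-contained proof that uses no Lagrange multipliers, no constraint qualification and no case distinction. The same argument replaces $\|\beta(x)\|_\infty$ by the Euclidean norm and $\sqrt\kappa$ by $(\kappa-1)/(2\sqrt\kappa)$, which is the best constant depending only on $\kappa$.

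**Keywords** Quadratic programming · Polyhedral constraints · Projected gradient · Proportionality · Kantorovich inequality

**Mathematics Subject Classification** 65K05 · 90C20

## 1 Introduction

We study the problem

$$
\min f(x)\quad\text{subject to}\quad x\in\Omega:=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}, \tag{1}
$$

where $f$ is continuously differentiable, $A\in\mathbb R^{m\times n}$, the bounds may be infinite, and $\Omega\ne\emptyset$. Two-phase methods for (1) select a face of $\Omega$ by gradient projection [2] and then minimize $f$ on that face; see, e.g., [9, 10]. Such a method needs a test that tells it when to abandon a face.

For box constraints, Friedlander and Martínez [7] split the violation of the optimality conditions into a *free gradient* $\varphi$ and a *chopped gradient* $\beta$. Dostál [6] called a point $x$ *proportional* if, for a fixed $\Gamma>0$,

$$
\|\beta(x)\|_\infty\le\Gamma\,\|\varphi(x)\|. \tag{2}
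$$

For strictly convex quadratics and $\Gamma$ large enough, he showed that if (2) fails, then the minimizer on the affine hull of the current face is not the solution. This result was extended to one equality constraint in [5, Theorem 3.8]. It was extended to problem (1), with $f$ quadratic and strictly convex on $\Omega$'s equality constraints, by di Serafino, Hager, Toraldo and Viola [4, Theorem 3]. The latter theorem, which underlies the switching rule of their algorithm PSAQP, is the subject of this paper.

The proofs in [4, 5] are the only ones known to us that allow equality constraints. They compare the decrease of $f$ along $-\beta(x)$ with the decrease available on the face. In [4] this takes several lemmas on $\varphi$ and $\beta$, an estimate for equality constrained programs, and a comparison of two reduced Hessians. A case analysis on active sets follows, in which multipliers are matched by means of a linear independence assumption and Farkas' lemma.

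We compare gradients instead of function values. Suppose that the minimizer $\bar x$ on the affine hull of the face solves the problem. Then the whole projected gradient at $x$ is no longer than the reduced Hessian applied to $x-\bar x$, and a spectral inequality bounds that vector by $\varphi(x)$. The only fact needed about $\beta(x)$ is that it is orthogonal to $\varphi(x)$. The argument also gives the best constant.

The ingredients are classical. The spectral inequality is a form of the Kantorovich inequality [8], and the product device that proves it is standard; see [3]. Hager and Zhang [9] also compare a global stationarity measure with the projection of the gradient on the current face. Their analysis of degenerate problems works through the distance to the solution; it is asymptotic and assumes linear independence. We have not found the present proof or the sharp constant in the literature.

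Section 2 recalls the properties of the projected gradient, and Sect. 3 derives its orthogonal decomposition. Section 4 proves the main theorem and its sharpness. It then deduces finite convergence of two-phase methods under two explicit assumptions on the phases. Section 5 concludes.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $g(x):=\nabla f(x)$, $N(A)$ for the null space of $A$, and $P_S$ for the Euclidean projection onto a closed convex set $S$. We assume $N(A)\neq\{0\}$, since otherwise $\Omega$ is a single point. For an index set $\mathcal S$, $v_{\mathcal S}$ is the corresponding subvector of $v$ and $A_{\mathcal S}$ is the corresponding set of columns of $A$.

**Definition 1** For $x\in\Omega$, let $\mathcal A_l(x):=\{i:x_i=l_i\}$, $\mathcal A_u(x):=\{i:x_i=u_i\}$ and $\mathcal A(x):=\mathcal A_l(x)\cup\mathcal A_u(x)$. Let $\mathcal F(x)$ be the complement of $\mathcal A(x)$, and set

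$$
E_0(x):=\{v\in N(A): v_i=0\ \ \forall i\in\mathcal A(x)\},\qquad E(x):=x+E_0(x).
$$

If $y\in\Omega\cap E(x)$, then every bound active at $x$ is active at $y$, so $E_0(y)\subseteq E_0(x)$.

## 2 Stationarity and the projected gradient

The tangent cone at $x\in\Omega$ is

$$
T_\Omega(x):=\{v\in N(A): v_i\ge0\ \ \forall i\in\mathcal A_l(x),\ \ v_i\le 0\ \ \forall i\in\mathcal A_u(x)\}.
$$

It contains both $E_0(x)$ and $\Omega-x$. If $v\in T_\Omega(x)$, then $x+tv\in\Omega$ for all small $t>0$.

**Definition 2** ([2]) The projected gradient at $x\in\Omega$ is $\nabla_\Omega f(x):=P_{T_\Omega(x)}(-g(x))$.

Write $g=g(x)$ and $p=\nabla_\Omega f(x)$. As a projection, $p$ is the unique point of $T_\Omega(x)$ such that $(g+p)^T(v-p)\ge0$ for all $v\in T_\Omega(x)$. Taking $v=0$ and $v=2p$ shows that this condition is equivalent to

$$
g^Tp=-\|p\|^2\qquad\text{and}\qquad (g+p)^Tv\ge0\quad\forall v\in T_\Omega(x). \tag{3}
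$$

In particular,

$$
\nabla_\Omega f(x)=0\iff g(x)^T(y-x)\ge0\quad\forall y\in\Omega, \tag{4}
$$

and such a point $x$ is called *stationary*.

## 3 The free and the chopped gradient

**Definition 3** For $x\in\Omega$, the free and the chopped gradient are

$$
\varphi(x):=P_{E_0(x)}\,g(x),\qquad \beta(x):=-\nabla_\Omega f(x)-\varphi(x).
$$

These are the vectors of [4, Definitions 5 and 6]. There $\varphi(x)$ is zero on $\mathcal A(x)$, and on $\mathcal F=\mathcal F(x)$ it is the residual of the least squares problem $\min_\theta\|g_{\mathcal F}-A_{\mathcal F}^T\theta\|$. That residual is the projection of $g_{\mathcal F}$ onto $N(A_{\mathcal F})$, so the definitions agree.

**Lemma 1** *For every $x\in\Omega$, the vector $\beta(x)$ is orthogonal to $E_0(x)$. Hence*

$$
\|\nabla_\Omega f(x)\|^2=\|\varphi(x)\|^2+\|\beta(x)\|^2. \tag{5}
$$

**Proof** Omitting the argument $x$, we have $\beta=(g-\varphi)-(g+p)$. The first term is orthogonal to $E_0(x)$ by the definition of $\varphi$. So is the second, by (3) applied to $\pm v$ for $v\in E_0(x)$. $\square$

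**Remark 1** The meaning given to the two components in [4] can be read off directly. First, $\varphi(x)=0$ if and only if $x$ is stationary for $f$ on $E(x)$. Second, $-\varphi\in T_\Omega(x)$ and $g^T\varphi=\|\varphi\|^2$, so the characterization (3) gives

$$
\beta(x)=0\iff (g-\varphi)^Tv\ge0\quad\forall v\in T_\Omega(x). \tag{6}
$$

By Farkas' lemma, this says that $g-\varphi$ is a combination of the active constraint normals with multipliers of the correct signs. The proof of the main theorem does not use this remark.

## 4 Proportionality for quadratic programs

From now on

$$
f(x)=\tfrac12x^THx-c^Tx,
$$

with $H$ symmetric. The columns of $V$ form an orthonormal basis of $N(A)$, and $\mathcal H:=V^THV$. When $\mathcal H$ is positive definite, we denote its smallest and largest eigenvalues by $\mu$ and $M$, and set

$$
\kappa:=\frac M\mu,\qquad \gamma:=\frac{\kappa-1}{2\sqrt\kappa},\qquad\text{so that}\qquad 1+\gamma^2=\frac{(\mu+M)^2}{4\mu M}.
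$$

In this case $f$ has a unique minimizer on $\Omega$ and on each $E(x)$.

### 4.1 The main result

**Theorem 1** *Let $\mathcal H$ be positive definite, let $x\in\Omega$, and let $\bar x$ minimize $f$ on $E(x)$. If $\bar x\in\Omega$ and $\beta(\bar x)=0$, then*

$$
\|\beta(x)\|\le\gamma\,\|\varphi(x)\|. \tag{7}
$$

*In particular, if $\|\beta(x)\|_\infty>\sqrt\kappa\,\|\varphi(x)\|$ and $\bar x\in\Omega$, then $\beta(\bar x)\ne0$.*

The last sentence is [4, Theorem 3]. It follows from (7) because $\|\cdot\|_\infty\le\|\cdot\|$ and $\gamma<\sqrt\kappa$.

**Proof** Let $g,p,\varphi,\beta$ be evaluated at $x$, and put $\bar g:=g(\bar x)$ and $d:=x-\bar x\in E_0(x)$.

Since $\bar x$ minimizes $f$ on $E(x)$, the vector $\bar g$ is orthogonal to $E_0(x)\supseteq E_0(\bar x)$. Thus $\varphi(\bar x)=0=\beta(\bar x)$, and $\bar x$ is stationary. Applying (4) at $\bar x$ to the feasible point $y=x+tp$, with $t>0$ small, gives

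$$
0\le\bar g^T(d+tp)=t\,\bar g^Tp .
$$

Set $w:=V^Td$ and $z:=V^T(g-\bar g)=\mathcal Hw$. Since $p,d\in N(A)$, we obtain from (3) and from $\bar g^Tp\ge0=\bar g^Td$ that

$$
\|p\|^2=-g^Tp\le-(g-\bar g)^Tp\le\|z\|\,\|p\|,\qquad
z^Tw=g^Td=\varphi^Td\le\|\varphi\|\,\|w\|.
$$

The eigenvalues of $\mathcal H$ lie in $[\mu,M]$, so $w^T(\mathcal H-\mu I)(\mathcal H-MI)w\le0$, that is,

$$
\|z\|^2\le(\mu+M)\,z^Tw-\mu M\|w\|^2. \tag{8}
$$

Together with (5), these inequalities give

$$
\|\varphi\|^2+\|\beta\|^2=\|p\|^2\le\|z\|^2\le(\mu+M)\|\varphi\|\|w\|-\mu M\|w\|^2\le\frac{(\mu+M)^2}{4\mu M}\|\varphi\|^2,
$$

where the last step maximizes a quadratic in $\|w\|$. Subtracting $\|\varphi\|^2$ yields (7). $\square$

The constant in (7) cannot be lowered, even if $\beta(x)$ is measured in the maximum norm.

**Example 1** Fix $\kappa\ge1$ and let $\gamma=(\kappa-1)/(2\sqrt\kappa)$. Take $\Omega=\{x\in\mathbb R^2:x_2\ge0\}$, $c=0$, and

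$$
H=\begin{pmatrix}1&-\gamma\\-\gamma&1+2\gamma^2\end{pmatrix}.
$$

The trace of $H$ is $2(1+\gamma^2)$ and its determinant is $1+\gamma^2$. Its eigenvalues are therefore $(\kappa+1)/2$ and $(\kappa+1)/(2\kappa)$, whose ratio is $\kappa$. At $x=(1,0)^T$ we have $\varphi(x)=(1,0)^T$ and $\beta(x)=(0,-\gamma)^T$. Moreover, $\bar x=0\in\Omega$ and $\beta(\bar x)=0$. Hence the hypotheses of Theorem 1 hold, and $\|\beta(x)\|_\infty=\gamma\|\varphi(x)\|$.

**Remark 2** The quadratic form of $f$ enters the proof only through (8). Suppose instead that $w\mapsto f(\bar x+Vw)$ is $\mu$-strongly convex with $M$-Lipschitz gradient on its whole domain $\mathbb R^{\dim N(A)}$. For any such function, (8) holds with $z$ the difference of its gradients at $w$ and at $0$ [11, Theorem 2.1.12]. Theorem 1 therefore holds for these nonquadratic objectives as well, with $\kappa=M/\mu$.

### 4.2 Finite convergence

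We now derive the finite convergence result for which Theorem 1 is used in [4]. Consider a method that generates points $x^k\in\Omega$ with nonincreasing values of $f$, and stops exactly when $\nabla_\Omega f(x^k)=0$. It alternates gradient projection (GP) phases and subspace minimization (SM) phases. It starts with a GP phase, and each phase has at least one step. An SM step satisfies $x^{k+1}\in\Omega\cap E(x^k)$, and the method returns to GP precisely when this new point violates (2).

**Assumption 1** No single phase has infinitely many steps.

**Assumption 2** If there are infinitely many GP steps, then $\nabla_\Omega f$ tends to zero along the points they produce.

For PSAQP with $\mathcal H$ positive definite, Assumption 2 is the gradient projection convergence theorem of Calamai and Moré [2, Theorem 5.2]. Its GP phases are finite because they end once the decrease of $f$ is small relative to earlier decreases in the same phase. Its SM phases are finite if the subspace solver, within finitely many steps, either activates a new bound or reaches the minimizer on $E(x^k)$. Indeed, a new bound can be activated at most $n$ times in a phase, and at the minimizer $\varphi=0$, so that the method stops or (2) fails. This is how we read the exactness hypothesis of [4, Theorem 5].

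Call the solution $x^*$ *nondegenerate* if $g(x^*)=A^T\theta+\lambda$ for some $\theta$ and $\lambda$ with $\lambda_i>0$ on $\mathcal A_l(x^*)$, $\lambda_i<0$ on $\mathcal A_u(x^*)$, and $\lambda_i=0$ on $\mathcal F(x^*)$.

**Corollary 1** *Let $\mathcal H$ be positive definite and let Assumptions 1 and 2 hold. If $\Gamma\ge\gamma$, or if $x^*$ is nondegenerate, then the method stops at $x^*$ after finitely many steps.*

**Proof** The only stationary point is $x^*$, so it suffices to show that the method stops. Suppose it does not. By Assumption 1 there are infinitely many SM phases. Let the $j$th one start at $s^j$ and end at $y^j$, so that $y^j$ violates (2). Put $g^*:=g(x^*)$.

For $x\in\Omega$, (4) at $x^*$ and (3) with $v=x^*-x$ give

$$
\mu\|x-x^*\|^2\le(g(x)-g^*)^T(x-x^*)\le g(x)^T(x-x^*)\le\|\nabla_\Omega f(x)\|\,\|x-x^*\|.
$$

Thus $s^j\to x^*$ by Assumption 2. Since $\frac\mu2\|y^j-x^*\|^2\le f(y^j)-f(x^*)\le f(s^j)-f(x^*)$, also $y^j\to x^*$.

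The next step is a form of the identification theorem of Burke and Moré [1]. By (5),

$$
\|P_{E_0(s^j)}\,g^*\|\le\|\nabla_\Omega f(s^j)\|+\|g^*-g(s^j)\|\to0 .
$$

The left side takes only finitely many values, so it vanishes for large $j$. Then $g^*$ is orthogonal to $E_0(y^j)\subseteq E_0(s^j)$. For large $j$ we also have $x^*\in E(y^j)$, because a bound that is not attained at $x^*$ is not attained near $x^*$. Hence $x^*$ minimizes $f$ on $E(y^j)$, and $\beta(x^*)=0$ by (5). If $\Gamma\ge\gamma$, Theorem 1 shows that $y^j$ satisfies (2), a contradiction.

If $x^*$ is nondegenerate, then $(g^*)^Tv=\sum_i|\lambda_i||v_i|$ for all $v\in T_\Omega(x^*)$. Taking $v=y^j-x^*\in E_0(y^j)$ shows that, for large $j$, the points $y^j$ and $x^*$ attain the same bounds. The same formula shows that $(g^*)^Tv>0$ for every nonzero $v$ in the closed cone $K:=T_\Omega(x^*)\cap E_0(x^*)^\perp$. By compactness of the unit sphere, $g(y^j)^Tv\ge0$ on $K$ for large $j$. Since $T_\Omega(y^j)=E_0(y^j)+K$, (6) gives $\beta(y^j)=0$. So $y^j$ satisfies (2), again a contradiction. $\square$

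## 5 Conclusions

For quadratic programs whose Hessian is positive definite on $N(A)$, the proportionality theorem of [4] follows from the variational inequality for a projection and one spectral inequality. No constraint qualification is needed, and the threshold $\sqrt\kappa$ can be lowered to the sharp value $(\kappa-1)/(2\sqrt\kappa)$. Under Assumptions 1 and 2, the lower threshold also suffices for finite convergence of two-phase methods, whether or not the solution is degenerate.
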